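# Rate-Optimal Group Selection under Symmetric Errors, with Adversarial Outliers in x and y and No Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust versions of the group LASSO are intended for heavy-tailed data with outliers in both the predictors and the response. We study how weak a group can be and still be selected from such data. There are $K$ groups of at most $m$ predictors, at most $s$ groups are active, and an adversary replaces $\epsilon n$ of $n$ independent rows. We assume that the errors are conditionally symmetric, and that sparse coefficient vectors a known distance $\sigma$ apart can be distinguished, with a fixed margin, by comparing absolute residuals. If $n\gtrsim s(m+\log K)$, the active groups can be selected exactly once each has squared norm at least a constant times

$$\sigma^2\left(\frac{\log K+\sqrt{m\log K}}{n}+\epsilon^2+\epsilon\sqrt{\frac mn}\right).$$

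Neither the predictors nor the errors need have any moments, and no irrepresentable condition is imposed. A matching lower bound holds for normal and Student errors under a moment bound on the design, even if all distributions are known and only responses are corrupted. The selector takes exponential time.

Keywords: Group selection, Adversarial contamination, Regression depth, Minimax rate

# Chapter 1. Introduction

When predictors come in groups, the first task of a regression analysis is often to decide which groups matter. The dissertation [1] proposes the group LAD-LASSO, the group WLAD-LASSO and their adaptive versions for doing so when outliers occur in the y-direction, or in both the x- and y-directions. Its simulations use heavy-tailed errors and up to 30% contamination. Its theorems concern uncontaminated samples of fixed dimension.

This leaves a basic question. Compared with clean normal data, how much stronger must a group be when the distributions are unknown and an adversary may alter whole rows? Under the symmetry and identifiability conditions below, and with a sample size linear in the size of the true model, we give an answer that is sharp up to constants. Heavy tails do not change the rate, and outliers in both directions cost no more than outliers in the response alone.

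## 1.1 Problem Description

The clean sample consists of independent rows $(x_i,y_i)$ with

$$y_i=x_i^T\beta+\xi_i=\sum_{k=1}^K x_{ik}^T\beta_k+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

There are $K\ge2$ groups, each with at most $m$ predictors. The active set $S=\{k:\beta_k\ne0\}$ has at most $s$ elements. The rows need not be identically distributed, so fixed designs and heteroscedastic errors are included. All vector norms are Euclidean.

An adversary sees everything and replaces at most $\epsilon n$ rows, where $\epsilon n$ is an integer. A statement holds with *robust probability* $1-\delta$ if, on an event of probability at least $1-\delta$ for the clean sample, it holds for every such replacement.

We use two assumptions.

- **(A1)** The pairs $(x_i,\xi_i)$ and $(x_i,-\xi_i)$ have the same distribution.
- **(A2)** For known $\sigma>0$ and $\gamma\in(0,1]$, every $v$ supported on at most $2s$ groups with $\|v\|\ge\sigma$ satisfies

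$$\frac1n\sum_{i=1}^nP\big(|x_i^Tv|>2|\xi_i|\big)\ge2\epsilon+\gamma. \tag{1.2}$$

Write

$$\eta=\epsilon+\sqrt{\frac{\log(K/\delta)}n},\qquad \psi=\eta^2+\eta\sqrt{\frac mn}. \tag{1.3}$$

Our main result, Theorem 4.1, assumes (A1), (A2) and $\gamma^2n\gtrsim s(m+\log K)+\log(1/\delta)$. It recovers $S$ with robust probability $1-\delta$ whenever $\min_{k\in S}\|\beta_k\|^2\gtrsim(\sigma/\gamma)^2\psi$.

### 1.1.1 Why Identifiability is Needed

If the errors have symmetric unimodal conditional densities, the $i$th probability in (1.2) is exactly the total variation distance between the laws of row $i$ under $\beta$ and $\beta+v$. Suppose the average of these probabilities is below $2\epsilon-\gamma$. A maximal coupling then makes the two samples differ in at most $2\epsilon n$ rows, with probability at least $1-e^{-2\gamma^2n}$. The adversary can turn both into the same data set.

For such errors, (A2) therefore asks only that the contaminated model be identifiable at resolution $\sigma$, with a margin.

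### 1.1.2 Why Testing is Needed

Estimating one group incurs squared error of order $m/n$, whereas $\psi$ can be much smaller. For example, take $m=n^{1/2}$, $\epsilon=n^{-3/8}$, $\delta$ fixed and $K$ polynomial in $n$. Then $\psi\asymp n^{-5/8}$ and $m/n=n^{-1/2}$, so groups must be selected although they are too weak to be estimated.

In the same example, $\epsilon^2$ and the uncontaminated threshold are both $n^{-3/4}$, up to a logarithm. The threshold is set by the interaction term $\epsilon\sqrt{m/n}$, which plays no role for ungrouped predictors.

## 1.2 Overview of the Paper

Chapter 2 discusses earlier work. Chapter 3 constructs an estimator of a contrast and a test of a linear hypothesis. Chapter 4 builds the selector and states the lower bound. Chapter 5 gives examples, and Chapter 6 concludes. The proofs are in Appendix A. Throughout, $c$ and $C$ denote positive universal constants.

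# Chapter 2. Literature Review

This chapter describes the closest results and the sources of our tools.

## 2.1 Robust Group Estimation

The methods of [1] combine the group penalty of Yuan and Lin [26] with absolute loss and leverage weights. Nonasymptotic error bounds for robust group-sparse estimators are given by Chinot, Lecué and Lerasle [6] and by Merad and Gaïffas [18]. Pensia, Jog and Loh [21] study filtering of the predictors before a robust fit, and Gao [8] obtains minimax estimation rates from regression depth.

These results bound the error of the whole coefficient vector. Thresholding on the strength of such a bound requires squared group norms of order at least $sm/n$.

## 2.2 Selection and Testing Thresholds

In the uncontaminated normal sequence model, Butucea, Mammen, Ndaoud and Tsybakov [3] show that the group selection threshold has order $(\log K+\sqrt{m\log K})/n$.

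For testing whether the mean of $N(\mu,I_d)$ is zero or has norm $\alpha$, under adversarial contamination, Narayanan [19] and Canonne, Hopkins, Li, Liu and Narayanan [4] find the sample complexity $\sqrt d/\alpha^2+d\epsilon^2/\alpha^4$, up to logarithms. The interaction term originates in their work, and [4] attains it in polynomial time. Li and Neykov [13] treat constrained means, and George and Canonne [9] treat sparse normal models.

The cited sharp rates under contamination use normal data. Our upper bounds allow unknown distributions without moments and a number of nuisance coefficients proportional to $n$, and they lose no logarithm. We know of no earlier bound at this rate and generality, even for $\epsilon=0$.

## 2.3 Related Techniques

Our depth is a variant of regression depth [22], built from pairwise comparisons as in Scheffé tests [7] and regression tournaments [14]. Condition (A2) is of the small-ball type [17]. That equivariance and symmetry remove bias is classical [10], and symmetry replaces moments in the robust mean estimators of [20]. Schrab and Kim [23] calibrate statistics of bounded sensitivity on corrupted data. Our use of a convex envelope is in the spirit of Lasry–Lions regularization [12].

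The lower bound combines the second-moment method [11] with Marton's inequality [15]. The principle that robustness forces high confidence also appears in [5].

# Chapter 3. Robust Estimation and Testing in a Working Model

This chapter treats a correctly specified model (1.1) with $d$ predictors. Let $B\subset\mathbb R^d$ be a subspace of dimension $q\ge1$, let $\Pi$ be the orthogonal projection onto it, and put $\theta=\Pi\beta$. We assume (A1) and the following condition.

- **(A2′)** Inequality (1.2) holds for every $v\in\mathbb R^d$ with $\|\Pi v\|\ge\sigma$.

The nuisance coefficients need not be identifiable. For a confidence parameter $L>0$, set

$$A=48\sigma/\gamma,\qquad \eta_L=\epsilon+\sqrt{L/n}.$$

## 3.1 The Depth Centroid

Given row weights $a_i\in\{0,1,2\}$ and a unit vector $u\in B$, estimate $u^T\beta$ as follows.

1. Let row $i$ vote for $b$ against $b+v$:
$$\nu_i(b,v)=\operatorname{sgn}\big(|y_i-x_i^T(b+v)|-|y_i-x_i^Tb|\big).$$
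2. Define the depth of $b$ as its smallest winning margin against a distant rival:
$$D(b)=\Big(\inf_{\|\Pi v\|\ge\sigma}\frac1n\sum_{i=1}^na_i\nu_i(b,v)\Big)_+ .$$
3. Form the profile $D_u(t)=\sup\{D(b):|u^Tb-t|\le\sigma\}$.
4. Return its centroid, with $0/0=0$:
$$H(u)=\frac{\int tD_u(t)\,dt}{\int D_u(t)\,dt}. \tag{3.1}$$

Since $\nu_i(b,v)=-\nu_i(b+v,-v)$, two points of positive depth have projections less than $\sigma$ apart. The integrals are therefore finite.

### 3.1.1 Theoretical Properties

**Theorem 3.1. (Estimation Consistency)** *Assume (A1), (A2′) and $d+L\le c\gamma^2n$, and take all $a_i=1$. For each unit vector $u\in B$, with robust probability $1-3e^{-L}$,*
$$|H(u)-u^T\beta|\le A\eta_L .$$

The dimension does not appear in the error. One row changes the whole profile by $O(1/n)$, and the centroid inherits this stability. Symmetry centres it at the true value.

## 3.2 The Convex Envelope Test

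We next test $\theta=0$. The function $H$ is not linear in $u$, and its uniform error may be of order $\sqrt{q/n}$, which can exceed the signal. The following construction makes a weak signal raise the expected statistic whatever the shape of that error.

1. Fix a $1/2$-net $\mathcal U$ of the unit sphere of $B$, with $|\mathcal U|\le5^q$. Its convex hull contains the ball of radius $7/8$ in $B$.
2. For $f:\mathcal U\to\mathbb R$, define the convex envelope
$$\check f(w)=\min\Big\{\sum_{u\in\mathcal U}\alpha_uf(u):\ \alpha_u\ge0,\ \sum_u\alpha_u=1,\ \sum_u\alpha_uu=w\Big\},$$
and put
$$\Phi(f)=\max_{w\in B,\ \|w\|\le1/2}\big\{\check f(w)-\lambda\|w\|^2\big\}. \tag{3.2}$$
3. For a split $\pi\in\{1,2\}^n$ and $h=1,2$, compute $H_h$ from (3.1) with weights $a_i=2\cdot1\{\pi_i=h\}$.
4. Form
$$T_\pi=\Phi(H_1+H_2)-\Phi(H_1-H_2). \tag{3.3}$$
5. Reject if $T_\pi>4A\eta_L$ for more than half of all splits.

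### 3.2.1 Tuning Parameter Selection

We take $\lambda=64A\sqrt{(q+L)/n}$, a multiple of the uniform stochastic error on the net. No null distribution has to be estimated, because the second term of (3.3) has the same noise as the first and no signal.

### 3.2.2 Theoretical Properties

**Theorem 3.2. (Testing a Linear Hypothesis)** *Assume (A1), (A2′) and $d+L\le c\gamma^2n$. With robust probability $1-32e^{-L}$, the test accepts if $\theta=0$ and rejects if*
$$\|\theta\|^2\ge1024A^2\Big(\eta_L^2+\eta_L\sqrt{q/n}\Big). \tag{3.4}$$

For $\epsilon=0$ and fixed $L$, this is the rate $\sqrt q/n$ of the normal-theory F-test. Only the tested dimension $q$ enters (3.4).

# Chapter 4. Robust Group Variable Selection

This chapter turns the test into a selector and shows that its rate cannot be improved.

## 4.1 The Tournament Selector

The candidates are all sets of at most $s$ groups.

1. Label each pair of distinct candidates $R,R'$ so that $j=|R\setminus R'|\ge|R'\setminus R|$, breaking ties by a fixed rule.
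2. In the working model $R\cup R'$, test whether the coefficients of $R\setminus R'$ vanish.
3. Declare $R$ the winner if the test rejects, and $R'$ otherwise.
4. Let $\hat S$ be the candidate that wins all its matches, or $\emptyset$ if there is none.

To estimate the coefficients, compute (3.1) in the model $\hat S$, with unit weights and $B$ equal to the whole coefficient space. For $k\in\hat S$, let $\hat\beta_k$ minimize $\max_u|H(u)-u^Tb|$ over $b$, where $u$ ranges over a $1/2$-net, of size at most $5^m$, of the unit sphere of group $k$. Set all other groups to zero.

### 4.1.1 Tuning Parameter Selection

A match with difference $j$ uses the confidence parameter
$$L_j=j\log(2K^2)+\log(32/\delta).$$
The inputs of the method are $s,\epsilon,\sigma,\gamma$ and $\delta$.

### 4.1.2 Theoretical Properties

**Theorem 4.1. (Selection Consistency)** *Assume (A1), (A2), $0<\delta\le1/2$ and*
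$$s(m+\log K)+\log(1/\delta)\le c\gamma^2n. \tag{4.1}$$
*If $\|\beta_k\|^2\ge C(\sigma/\gamma)^2\psi$ for every $k\in S$, then $\hat S=S$ with robust probability $1-\delta$.*

The required strength has no factor of $s$. Correlation between groups and the tails of the data enter only through (A2).

**Theorem 4.2. (Oracle Property)** *Under the conditions of Theorem 4.1, including its signal condition, the following holds with robust probability $1-2\delta$. The estimator $\hat\beta$ equals the same estimator computed with $S$ known, and*
$$\max_k\|\hat\beta_k-\beta_k\|\le3A\left(\epsilon+\sqrt{\frac{2m+\log(3s/\delta)}n}\right).$$

Each group is thus estimated almost as if it were alone in the model.

Selection within groups, raised as a further problem in [1], follows as well. Apply Theorem 3.1 in the model $S$ to each coordinate vector, with $L=\log(3sm/\delta)$. Under the conditions of Theorem 4.2, and with robust probability $1-2\delta$, thresholding these estimates at $A\eta_L$ discards every zero coefficient and retains every coefficient exceeding $2A\eta_L$ in absolute value.

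## 4.2 A Matching Lower Bound

Suppose all groups have size $m$. Suppose also that $\xi_i=\omega_ig_i$, where $\omega_i>0$ and the $g_i$ are independent standard normal variables, independent of all the $(x_i,\omega_i)$. Define
$$J_k=\frac1n\sum_{i=1}^n\frac{x_{ik}x_{ik}^T}{\omega_i^2}.$$

**Theorem 4.3. (Optimality)** *In this setting, assume $E\|J_k\|_F^2\le m/\sigma_0^4$ for every $k$. Let $0<\delta\le1/10$ and $0<\rho\le\sigma_0^2\psi/128$. No selector recovers $S$ with robust probability $1-\delta$ both for $\beta=0$ and for every $\beta$ with one active group of squared norm $\rho$. This remains true if the distributions of the predictors and errors are known and only responses may be replaced.*

The bound applies to each such design and error law separately. When $\sigma/\gamma$ and $\sigma_0$ are comparable and (4.1) holds, Theorems 4.1 and 4.3 determine the threshold up to a constant.

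# Chapter 5. Examples and Applications

This chapter checks the assumptions in four settings.

## 5.1 Normal Predictors and Student Errors

The simulations of [1] use normal predictors with covariance $0.5^{|i-j|}$, whose eigenvalues lie in $[1/3,3]$. Let the errors be independent of the predictors and either standard normal or Student with at least one degree of freedom.

Fix $\epsilon_0<1/2$. For $\epsilon\le\epsilon_0$, (A2) holds with $\gamma=1/2-\epsilon_0$ and a constant $\sigma$ depending only on $\epsilon_0$ and the error law.

Also $E\omega_i^{-2}=1$, $E\omega_i^{-4}\le3$ and $E\|x_{ik}\|^4\le27m^2$. Hence, for $m\le n$,
$$E\|J_k\|_F^2\le9m+81m^2/n\le90m.$$
Under (4.1), for groups of size $m$ and $\delta\le1/10$, the threshold therefore has exact order $\psi$. This includes Cauchy errors.

## 5.2 Fixed and Heavy-Tailed Designs

Let the errors be symmetric and independent of the predictors, with $P(|\xi_i|\le\tau)\ge\alpha$. Suppose that, for each unit vector $v$ on at most $2s$ groups, the expected fraction of rows with $|x_i^Tv|>a$ is at least $\kappa$. If $\gamma=\alpha\kappa-2\epsilon>0$, then (A2) holds with $\sigma=2\tau/a$.

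Designs with independent Cauchy entries qualify, with constants independent of the dimension. For dummy variables and B-splines, $\kappa$ is at most of order $1/m$, so our bounds deteriorate as those groups grow.

## 5.3 Asymmetric Errors

Suppose the errors are identically distributed and independent of the predictors, with an arbitrary law. Differencing disjoint pairs of rows produces a model that satisfies (A1) and has no intercept. For even $n$, the upper bounds apply with $n/2$ rows and contamination fraction $2\epsilon$, provided (A2) holds for the differences at that fraction.

## 5.4 Vector Responses and Mean Testing

Theorems 3.1–4.2 also hold when $y_i$ is a vector and $x_i^T$ a matrix. Use Euclidean norms in the votes, and replace the event in (1.2) by $\|t_i\|^2>2|t_i^T\xi_i|$, where $t_i=x_i^Tv$. The proofs are written to cover this case.

Taking $x_i=I_d$ gives the centrally symmetric location model. Its assumption becomes $P(|u^T\xi|<\sigma/2)\ge2\epsilon+\gamma$ for every unit vector $u$. For fixed $\sigma$, $\gamma$ and confidence level, Theorem 3.2 detects a centre of norm $\alpha$ whenever
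$$\alpha\gtrsim\epsilon,\qquad n\gtrsim d+\frac{\sqrt d}{\alpha^2}+\frac{d\epsilon^2}{\alpha^4}.$$
In the range $n\gtrsim d$, this gives the sample bound of [4, 19] without logarithms, normality, known covariance or moments.

# Chapter 6. Conclusion

Under (A1), (A2) and (4.1), exact group selection is possible at the rate that is optimal for normal data with corrupted responses. This remains so when the predictors are also corrupted and neither predictors nor errors have moments. The depth centroid removes the effect of the nuisance dimension, and the convex envelope detects groups too weak to be estimated.

The selector is exponential-time and serves as a benchmark for practical methods. There is evidence of computational barriers for robust sparse regression at sample sizes linear in the sparsity [2]. We have not treated adaptation to unknown $\sigma$ or $\epsilon$, and we do not claim that (4.1) or the dependence on $\gamma$ is necessary. It would also be useful to know what happens when heteroscedastic errors have only conditional median zero.

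# Bibliography

[1] The source dissertation, introducing the group LAD-LASSO, the group WLAD-LASSO and their adaptive versions.

[2] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[3] C. Butucea, E. Mammen, M. Ndaoud and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

[4] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273.

[5] Y. Cherapanamjeri and D. Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.

[6] G. Chinot, G. Lecué and M. Lerasle. Robust high dimensional learning for Lipschitz and convex losses. arXiv:1905.04281.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

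[9] A. George and C. Canonne. Robust testing in high-dimensional sparse models. arXiv:2205.07488.

[10] J. Hodges and E. Lehmann. Estimates of location based on rank tests. *Ann. Math. Statist.*, 1963.

[11] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

[13] Y. Li and M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

[14] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[15] K. Marton. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.

[16] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[17] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

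[18] I. Merad and S. Gaïffas. Robust methods for high-dimensional linear learning. arXiv:2208.05447.

[19] S. Narayanan. Private high-dimensional hypothesis testing. COLT, 2022.

[20] G. Novikov, D. Steurer and S. Tiegel. Robust mean estimation without moments for symmetric distributions. NeurIPS, 2023.

[21] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering. arXiv:2009.12976.

[22] P. Rousseeuw and M. Hubert. Regression depth. *J. Amer. Statist. Assoc.*, 1999.

[23] A. Schrab and I. Kim. Robust kernel hypothesis testing under data corruption. AISTATS, 2025.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[26] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. B*, 2006.

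# Appendix A. Proofs of Theorems

We use three standard results about $n$ independent, not necessarily identically distributed, variables.

- **Bounded differences [16].** Suppose changing one variable changes a function by at most $a/n$. Then the function exceeds its mean by more than $a\sqrt{L/n}$ with probability at most $e^{-2L}$. The same bound holds below the mean.
- **VC bound [24, Section 8.3].** Over a class of sets of VC dimension $V\ge1$, the expected supremum of the absolute difference between empirical frequencies and their means is at most $C\sqrt{V/n}$. The proof by symmetrization and chaining uses only independence. A class defined by the sign of a quadratic polynomial in $d$ parameters has $V\le Cd$, by [25].
- **Marton's inequality [15].** If two sets $G,G'$ are at Hamming distance at least $t$, then $P(G)P(G')\le e^{-t^2/n}$.

The depth and its profile are semialgebraic functions of their arguments and the data, so the statistics below are measurable. In Sections A.1 and A.2 we rescale the predictors so that $\sigma=1$ and $A=48/\gamma$.

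## A.1 Proof of Theorem 3.1

Let the weights $a_i\in\{0,1,2\}$ be independent, have mean one, and be independent of the clean sample. For any data set and unit vector $u\in B$, define
$$N(u)=\int_{-2}^2tD_u(u^T\beta+t)\,dt,\qquad M(u)=\int_{-2}^2D_u(u^T\beta+t)\,dt,$$
and
$$e(u)=\frac{N(u)}{\max\{M(u),\gamma\}}.$$
These quantities use the true $\beta$ and serve only in the analysis.

**Lemma A.1.**

*(a) If $d\le c\gamma^2n$, the clean sample satisfies $D(\beta)\ge2\epsilon+3\gamma/4$ with probability at least $1-e^{-\gamma^2n/512}$.*

*(b) In any data set, changing one row and its weight changes $e(u)$ by at most $A/n$.*

*(c) In any data set with $D(\beta)\ge\gamma/2$, we have $H(u)=u^T\beta+e(u)$ for all unit $u\in B$.*

*(d) Reversing the signs of the errors in all rows of positive weight changes the function $e$ to $-e$.*

*Proof.* (a) With $t_i=x_i^Tv$, we have
$$\nu_i(\beta,v)=\operatorname{sgn}\big(\|t_i\|^2-2t_i^T\xi_i\big).$$
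The average of this expression at $\xi_i$ and $-\xi_i$ is nonnegative, and it equals one when $\|t_i\|^2>2|t_i^T\xi_i|$. By (A1) and (A2′), the mean of $n^{-1}\sum_i a_i\nu_i(\beta,v)$ is at least $2\epsilon+\gamma$ whenever $\|\Pi v\|\ge1$.

Now write
$$a_i\nu_i=\sum_{l=1}^2 1\{a_i\ge l\}\big(1\{\nu_i=1\}-1\{\nu_i=-1\}\big).$$
The vote is the sign of a quadratic polynomial in $v$. By the VC bound, the expected uniform deviation of the weighted vote from its mean is at most $C\sqrt{d/n}\le\gamma/8$. One row changes this deviation by at most $4/n$. It therefore exceeds $\gamma/4$ with probability at most $e^{-\gamma^2n/512}$.

(b) The functions $D$ and $D_u$ change uniformly by at most $4/n$. Hence $N$ and $M$ each change by at most $16/n$. Let primes denote the changed values, and put $\bar M=\max\{M,\gamma\}$. Since $|N'|\le2M'$, we have $|e'|\le2$. Therefore
$$|e-e'|=\frac{|N-N'+e'(\bar M'-\bar M)|}{\bar M}\le\frac{48}{\gamma n}.$$

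(c) Since $D(\beta)>0$, every $b$ of positive depth satisfies $\|\Pi(b-\beta)\|<1$. Thus $D_u(u^T\beta+t)=0$ for $|t|\ge2$. For $|t|\le1$, the profile is at least $\gamma/2$, so $M(u)\ge\gamma$. Substitution in (3.1) gives the claim.

(d) After the reversal, the absolute residual at $\beta+w$ equals the former absolute residual at $\beta-w$. The set $\{v:\|\Pi v\|\ge1\}$ is symmetric. Hence $D$ is reflected about $\beta$, and $D_u$ about $u^T\beta$. This reverses $N(u)$ and preserves $M(u)$. ∎

From now on, $e$ is evaluated on the clean sample, and a tilde marks quantities computed after contamination.

Suppose the event in (a) holds, and the replaced rows have total weight at most $(\epsilon+\gamma/8)n$. Each vote changes by at most two, so
$$\tilde D(\beta)\ge2\epsilon+\frac{3\gamma}4-2\Big(\epsilon+\frac\gamma8\Big)=\frac\gamma2 .$$
Parts (b) and (c) then give
$$|\tilde H(u)-u^T\beta-e(u)|\le A\epsilon\quad\text{for all unit }u\in B. \tag{A.1}$$

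By (A1) and (d), $Ee(u)=0$. By (b) and bounded differences, for every $z>0$,
$$P\big(|e(u)|>A\sqrt{z/n}\big)\le2e^{-2z}. \tag{A.2}$$

For unit weights, the condition on the replaced rows always holds. Take $c\le1/512$ and $z=L$. Then (A.1) and (A.2) prove the theorem, with failure probability at most $e^{-L}+2e^{-2L}\le3e^{-L}$. ∎

## A.2 Proof of Theorem 3.2

For $z\in B$, write $f+z$ for the function $u\mapsto f(u)+u^Tz$ on $\mathcal U$.

**Lemma A.2.** *For all $f,g:\mathcal U\to\mathbb R$,*
$$|\Phi(f)-\Phi(g)|\le\|f-g\|_\infty .$$
*If $\|f\|_\infty\le\lambda/32$, then for every $z\in B$,*
$$\frac{\Phi(f+z)+\Phi(f-z)}2\ge\Phi(f)+\min\Big\{\frac{\|z\|^2}{4\lambda},\frac{\|z\|}8\Big\}.$$

*Proof.* Convex combinations, minima and maxima do not increase uniform distances. This proves the first claim.

Let $w$ attain the maximum defining $\Phi(f)$. Comparison with the origin gives
$$\lambda\|w\|^2\le\check f(w)-\check f(0)\le2\|f\|_\infty\le\lambda/16,$$
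so $\|w\|\le1/4$.

We may assume $z\ne0$. Set $t=\min\{\|z\|/(2\lambda),1/4\}$ and $v=tz/\|z\|$. Both $w+v$ and $w-v$ are feasible in (3.2). The envelope of $f\pm z$ at a point $w'$ is $\check f(w')\pm z^Tw'$. Evaluate the objective for $f+z$ at $w+v$, and the objective for $f-z$ at $w-v$. Their average is
$$\frac{\check f(w+v)+\check f(w-v)}2+z^Tv-\lambda\|w\|^2-\lambda\|v\|^2 .$$
By convexity of $\check f$, this is at least
$$\Phi(f)+t\|z\|-\lambda t^2\ge\Phi(f)+t\|z\|/2 .$$
This is the second claim. ∎

*Step 1: a clean statistic.* Draw $\pi$ uniformly, independently of the sample. Each of the two weight sequences meets the conditions of Lemma A.1. Let $e_1,e_2$ be the corresponding functions, and let $\bar e_h$ be $e_h$ clipped to $[-\lambda/64,\lambda/64]$. Define
$$\bar T=\Phi(\bar e_1+\bar e_2+2\theta)-\Phi(\bar e_1-\bar e_2).$$
This is a function of the independent triples $(x_i,y_i,\pi_i)$. By Lemma A.1(b) and Lemma A.2, changing one triple changes it by at most $4A/n$.

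*Step 2: its mean.* Given $\pi$, reversing the errors in one half preserves the law of the sample. It reverses that half's function $\bar e_h$ and leaves the other unchanged. Hence $f=\bar e_1+\bar e_2$, $-f$ and $\bar e_1-\bar e_2$ have the same law, and
$$E\bar T=E\Big[\frac{\Phi(f+2\theta)+\Phi(-f+2\theta)}2-\Phi(f)\Big].$$

We take the net to be symmetric, which is possible within the bound $5^q$: a maximal symmetric $1/2$-separated subset of the sphere is a $1/2$-net. This is the choice of $\mathcal U$ intended in Section 3.2.

The definition of the profile gives $D_{-u}(-t)=D_u(t)$, so each $\bar e_h$, and hence $f$, is an odd function. Because the net is symmetric, $\Phi$ is unchanged by the substitution $u\mapsto-u$. It follows that $\Phi(-f+2\theta)=\Phi(f-2\theta)$.

Since $\|f\|_\infty\le\lambda/32$, Lemma A.2 gives
$$E\bar T=0\ \text{ if }\theta=0,\qquad E\bar T\ge\min\Big\{\frac{\|\theta\|^2}\lambda,\frac{\|\theta\|}4\Big\}\ \text{ in general}. \tag{A.3}$$
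We have $\lambda\le64A(\sqrt{q/n}+\eta_L)$. Under (3.4), it follows that $E\bar T>8A\eta_L$.

*Step 3: a good event.* Let $F$ be the event that all of the following hold:

- the conclusion of Lemma A.1(a), for both halves;
- $|e_h(u)|\le\lambda/64$ for $h=1,2$ and all $u\in\mathcal U$;
- $|\bar T-E\bar T|\le4A\sqrt{L/n}$.

Lemma A.1(a), inequality (A.2) with $z=q+L$, and bounded differences give
$$P(F^c)\le2e^{-L}+4\cdot5^qe^{-2(q+L)}+2e^{-2L}\le8e^{-L}.$$

Call a split *balanced* for a contamination if the replaced rows have total weight at most $(\epsilon+\gamma/8)n$ in each half. On $F$, the clipping is inactive. For a balanced split, (A.1) and Lemma A.2 therefore give $|\tilde T_\pi-\bar T|\le4A\epsilon$, and so
$$|\tilde T_\pi-E\bar T|\le4A\eta_L .$$
By (A.3), such a split votes correctly, both when $\theta=0$ and under (3.4).

*Step 4: the majority.* By Markov's inequality, with probability at least $1-32e^{-L}$ the clean sample is such that $F$ holds for at least three quarters of the splits.

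Fix such a sample and any contamination. By Hoeffding's inequality, the fraction of unbalanced splits is at most $2e^{-\gamma^2n/128}$. This is less than $1/4$, because $\gamma^2n\ge1/c\ge512$. A strict majority of the splits therefore votes correctly. ∎

## A.3 Proof of Theorem 4.1

Only matches involving $S$ matter. In each of them the working model contains $S$ and has at most $2s$ groups, so (A2) implies (A2′).

For $1\le j\le s$,
$$L_j\le3j\log K+6\log(1/\delta)\le6j\log(K/\delta).$$
The first bound and (4.1) give the sample size condition of Theorem 3.2. The second bound and $q\le jm$ give
$$\eta_{L_j}^2+\eta_{L_j}\sqrt{q/n}\le6j\psi .$$

If $S=R'$, the tested coefficients vanish. If $S=R$, all $j$ tested groups are active, so
$$\|\theta\|^2\ge jC(\sigma/\gamma)^2\psi .$$
This implies (3.4) for $C=6\cdot1024\cdot48^2$. In either case, $S$ wins the match with robust probability $1-32e^{-L_j}$.

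An opponent with difference $j$ is determined by its symmetric difference with $S$, which is a nonempty set of at most $2j$ groups. There are at most $K^{2j}$ such opponents. The total failure probability is at most
$$\sum_{j\ge1}32K^{2j}e^{-L_j}=\delta\sum_{j\ge1}2^{-j}=\delta .$$
If $S$ wins all its matches, no other candidate does. Hence $\hat S=S$. ∎

## A.4 Proof of Theorem 4.2

On the event of Theorem 4.1, the estimator equals its oracle version. If $S$ is empty, nothing more is needed.

Otherwise, apply Theorem 3.1 in the fixed model $S$ to the at most $s5^m$ net directions, with $L=2m+\log(3s/\delta)$. Condition (4.1) permits this choice. With robust probability $1-\delta$, all of their errors are at most $A\eta_L$.

By the definition of $\hat\beta_k$, every direction in the net of group $k$ then satisfies
$$|u^T(\hat\beta_k-\beta_k)|\le2A\eta_L .$$
For some such direction, the left side is at least $\frac78\|\hat\beta_k-\beta_k\|$. This gives the bound. ∎

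## A.5 Proof of Theorem 4.3

Suppose that such a selector exists. Write $W=(x_i,\omega_i)_{i\le n}$, and let $P_0$ be the law under $\beta=0$. Below, $\hat S$ is evaluated on the clean sample.

*Step 1: a false selection is very unlikely.* There is an event $G$ with $P_0(G)\ge1-\delta$ on which every replacement of at most $\epsilon n$ responses yields the empty set. Let
$$\mathcal X=\{P_0(G\mid W)\ge1/2\},$$
so that $P(\mathcal X)\ge1-2\delta$.

Given $W$, the responses are independent, and the sets $G$ and $\{\hat S\ne\emptyset\}$ are at Hamming distance greater than $\epsilon n$. Marton's inequality gives
$$P_0(\hat S\ne\emptyset,\ \mathcal X)\le\min\{\delta,2e^{-n\epsilon^2}\}\le\sqrt{2\delta}\,e^{-n\epsilon^2/2}.$$
For some $k$, the event $F=\{\hat S=\{k\}\}\cap\mathcal X$ therefore satisfies
$$P_0(F)\le\sqrt{2\delta}\,e^{-n\epsilon^2/2}/K. \tag{A.4}$$

*Step 2: a mixture of alternatives.* For $\zeta$ uniform on $\{-1,1\}^m$, let $P_\zeta$ be the law with only group $k$ active and $\beta_k=\sqrt{\rho/m}\,\zeta$. The law of $W$ does not depend on $\beta$, so $P_\zeta(F)\ge1-3\delta\ge0.7$.

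Put
$$I_\zeta=1\{\|J_k\zeta\|\le4\sqrt m/\sigma_0^2\}.$$
Averaging over $\zeta$ and $W$ gives $E\|J_k\zeta\|^2=E\|J_k\|_F^2$. By Markov's inequality, $EI_\zeta\ge15/16$. With $\Lambda_\zeta=dP_\zeta/dP_0$ and $\Lambda=E_\zeta[I_\zeta\Lambda_\zeta]$, we obtain
$$E_0[\Lambda1_F]\ge0.7-1/16>0.6. \tag{A.5}$$

*Step 3: the second moment.* Given $W$, the model is normal, so
$$E_0[\Lambda_\zeta\Lambda_{\zeta'}\mid W]=\exp\big(n\rho\,\zeta'^TJ_k\zeta/m\big).$$
Set $r=4n\rho/\sigma_0^2$. When $I_\zeta=1$, the vector $n\rho J_k\zeta/m$ has norm at most $r/\sqrt m$. The average of the exponential over $\zeta'$ is then at most $e^r$ by Cauchy–Schwarz. It is also at most $e^{r^2/(2m)}$, because $\cosh t\le e^{t^2/2}$. Dropping the factor $I_{\zeta'}$ gives
$$\log E_0\Lambda^2\le\min\{r,\ r^2/(2m)\}.$$

Since $r\le n\psi/32$, either $r\le n\eta^2/16$ or $r\le\eta\sqrt{mn}/16$. In both cases,
$$\log E_0\Lambda^2\le\frac{n\eta^2}{16}\le\frac{n\epsilon^2+\log(K/\delta)}8 .$$

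Combining this with (A.4), (A.5) and Cauchy–Schwarz yields
$$0.36<E_0\Lambda^2\cdot P_0(F)\le\sqrt2\,\delta^{3/8}K^{-7/8}<0.33,$$
where the last step uses $\delta\le1/10$ and $K\ge2$. This contradiction proves the theorem. ∎
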